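# A Sharp Logarithmic Law for the Worst-Case Fuel of Causal Pose Tracking with a Triaxial Rigid Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fuel that feedback needs for rigid-body pose tracking is compared with the minimum fuel of a planner that knows the whole reference in advance. The body is fully actuated and undisturbed, its mass properties are known and constant, and the reference has bounded velocity and acceleration. The planner must stay within a small tolerance of the reference, and the controller within a strictly larger, still small, tolerance. Consider the references whose optimal fuel rate is at most $\varphi$. For three distinct principal moments and no external torque, the best worst-case rate of a causal controller is proved to have exact order $1/\log(1/\varphi)$ as $\varphi\to0$. A reference that costs the planner arbitrarily little fuel over all time can cost the controller order $T/\log T$ by time $T$. One controller with bounded input attains both orders, and no fixed preview improves them. If two principal moments coincide, the rate is at most a positive power of $\varphi$. Under a conservative attitude-dependent torque, the rate tends to zero with $\varphi$, for all reference bounds and small tolerances, exactly when the uncontrolled motion has zero topological entropy. The controllers establish what is achievable and are not computationally efficient.

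## I. Nomenclature

| Symbol | Meaning |
|---|---|
| $g=(A,r)$, $g_D$ | Pose of the body and reference pose |
| $m$, $J$, $\omega$ | Mass, inertia matrix and body angular velocity |
| $\hat f^B$ | Dual force $(f^B,0)+\epsilon(\tau^B,0)$ |
| $F_T$, $F_T^\star$ | Fuel of the controller and minimum fuel on $[0,T]$ |
| $\rho$, $\bar\rho$ | Tolerances of the planner and of the controller |
| $\Omega$, $P$ | Bound on the reference derivatives and preview time |
| $\Psi_P(\varphi)$ | Best worst-case fuel rate of a controller |
| $c$, $C$ | Positive constants depending only on the dynamics, $\Omega$, $\rho$ and $\bar\rho$ |

## II. Introduction

Servicing, inspection and capture missions require a spacecraft to follow the position and attitude of another object. Some error is tolerable, propellant is limited, and the future motion of the target is often unknown. When that motion is known, fuel-efficient trajectories can be computed by optimization [3, 4]. Otherwise the spacecraft must react to what it observes.

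Dual quaternions give compact feedback laws for this task [2]. Zinage, Arjun Ram, Akella and Bakolas [1] propose such a law and combine it with safety constraints. They relate it to an optimal control problem whose cost is built from their Lyapunov function, and they report fuel savings in a simulated Apollo maneuver. Recent work treats fuel-efficient predictive control for docking [5] and safe capture of tumbling targets [6]. These designs raise a basic question: how close to the true minimum fuel can any feedback law come?

Comparison with a planner that knows the future is the subject of competitive analysis. Constant-factor guarantees exist for classes of linear systems with quadratic costs [7, 8], and for chasing convex sets when the cost is distance traveled [9]. Topological entropy is known to govern the data rate needed for state estimation [10, 11]. None of these results covers fuel for nonlinear rigid-body dynamics. Here the controller observes the past exactly and lacks only the future.

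In this work, we determine the worst-case order of the required fuel for a fully actuated, undisturbed body with three distinct principal moments. The reference has bounded velocity and acceleration, and the tolerances $\rho<\bar\rho$ are small. If the planner needs fuel at rate $\varphi$, feedback needs a rate of order $1/\log(1/\varphi)$. The order is the same for every fixed ratio $\bar\rho/\rho>1$ and every fixed preview time. We also show that the logarithm disappears when two moments coincide, and we characterize the conservative torques under which the rate tends to zero with $\varphi$.

The lower bound uses the instability of rotation about the intermediate axis [12]. As in the targeting of chaotic systems [13], the planner lets an instability amplify a tiny early input. The upper bound uses a variant of the halving algorithm of online learning [14]. Its main step is a dichotomy: a nearly free motion is either predictable for an exponentially long time, or close to a steady spin apart from rare flips. The stability analysis of [1] is not used.

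Section III formulates the problem. Section IV constructs the controller and proves the matching bounds. Section V treats symmetric bodies and external torques, and Section VI concludes.

## III. Preliminaries

### A. Dynamics and fuel

Up to sign, a unit dual quaternion encodes a pose $g=(A,r)\in SO(3)\times\mathbb R^3$. We fix units and write the dynamics in components:

$$\dot A=A\omega^\times,\qquad J\dot\omega+\omega\times J\omega=\tau^B+\tau_U(A),\qquad m\ddot r=Af^B. \tag{1}$$

Here $J=\operatorname{diag}(J_1,J_2,J_3)$ with $0<J_1\le J_2\le J_3$, and $e_1,e_2,e_3$ are the principal axes. The body is *triaxial* if $J_1<J_2<J_3$. The torque $\tau_U$ comes from a smooth potential $U(A)\ge0$. The state is $x=(A,r,\omega,\dot r)$, and its energy is $\frac12\omega^{\mathsf T}J\omega+\frac12m|\dot r|^2+U(A)$.

A *motion* is a pose curve with locally absolutely continuous velocity. It determines its dual force through (1), and it is *free* if this force vanishes. As in [1], fuel on an interval $I$ is measured by

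$$F_I(g)=\int_I\|\hat f^B\|\,dt,\qquad \|\hat f^B\|^2=|f^B|^2+|\tau^B|^2 .$$

Mass depletion is neglected.

The distance between poses is $d=(\theta^2+|r_1-r_2|^2)^{1/2}$, where $\theta$ is the rotation angle of $A_1A_2^{\mathsf T}$. It is unchanged when both attitudes are multiplied by the same rotation on either side. Balls of radius at most $1/8$ are geodesically convex. Since $A_1A_2^{\mathsf T}$ has angular speed $|\omega_1-\omega_2|$, any two motions satisfy, almost everywhere,

$$\Big|\frac{d}{dt}\,d(g_1,g_2)\Big|\le|\omega_1-\omega_2|+|\dot r_1-\dot r_2|. \tag{2}$$

### B. Controllers and the fuel benchmark

Fix $\Omega>0$. A *reference* is a motion $g_D$ on $[0,\infty)$ with $|\omega_D|,|\dot\omega_D|,|\dot r_D|,|\ddot r_D|\le\Omega$. Its minimum fuel is

$$F^\star_T=\inf\{F_{[0,T]}(g):\ d(g,g_D)\le\rho\text{ on }[0,T]\}.$$

This quantity is nondecreasing in $T$ and depends only on the reference up to time $T$.

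**Definition 1.** A *controller with preview $P\ge0$* assigns to each reference a motion $g$ with the same initial state, such that:

1. $d(g(t),g_D(t))\le\bar\rho$ for all $t$;
2. if two references agree on $[0,t+P]$, the assigned motions agree on $[0,t]$.

The controller is *causal* if $P=0$. We write $F_T=F_{[0,T]}(g)$.

This covers every deterministic static, dynamic, hybrid or receding-horizon law that meets the tolerance. No input bound is imposed.

**Definition 2.** The best worst-case fuel rate is

$$\Psi_P(\varphi)=\inf_{\text{controllers}}\ \sup_{g_D}\Big\{\limsup_{T\to\infty}\frac{F_T}{T}\ :\ \limsup_{T\to\infty}\frac{F^\star_T}{T}\le\varphi\Big\},$$

where the infimum is over controllers with preview $P$. In particular, $\Psi_P\le\Psi_0$.

### C. Basic estimates

**Lemma 1.** There are $\rho_0\in(0,1/8]$, depending only on $J$, and $M<\infty$ with the following property. Suppose a motion stays within $\rho_0$ of a reference on an interval of length at least one, and uses at most one unit of fuel there. Then its energy is at most $M$ on that interval.

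*Proof.* It suffices to treat $[0,1]$. The mean of $\dot r$ has norm at most $\Omega+2\rho_0$, and $\dot r$ varies by at most $1/m$. Also, $|J\omega|$ varies by at most $b=1+\max|\tau_U|$. It remains to bound $w=|\omega(0)|$.

Suppose $w\ge\max\{1,4b/J_1\}$. Then $|\omega|\le(J_3/J_1+1)w$, and (1) gives

$$|\omega(t)-\omega(0)|\le C_Jw^2t+w/4,$$

with $C_J\ge1$ depending only on $J$. Put $a=1/(4C_J)$ and $\rho_0=a/8$. For $t\le a/w$, the right side is at most $w/2$. Comparison by (2) with uniform rotation at rate $\omega(0)$ shows that the body turns through at least $a/2$ by time $a/w$. The reference turns through at most $\Omega a/w$. Hence $a/2\le2\rho_0+\Omega a/w$, so $w\le4\Omega$. ∎

Throughout the paper we assume

$$0<\rho<\bar\rho\le\rho_0. \tag{3}$$

Put $\eta=(\bar\rho-\rho)/2$. Let $X$ be the set of states with energy at most $J_3M/J_1$. It is invariant under free motion and compact up to translations. If a motion $g$ and a free motion $g_0$ have states $x,x_0\in X$ on $[s,t]$, Gronwall's inequality gives

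$$|x(t)-x_0(t)|\le Ce^{C(t-s)}\big(|x(s)-x_0(s)|+F_{[s,t]}(g)\big). \tag{4}$$

## IV. Control Design and Fuel Analysis

We first reduce control design to choosing which free motion to follow. We then prove the upper bound for triaxial bodies and show that its order is optimal.

### A. Control Design

A *guide* is either a free motion in $X$ or the reference itself. Let $V$ bound the speeds of all guides, and divide time into *steps* of length $h=\min\{1,\eta/(4V)\}$. A guide is *valid* at a given time if it is then within $\rho+\eta$ of the reference. The reference is always valid.

A *rule* causally chooses a valid guide at the start of each step. A step is *paid* unless its guide is a free motion that was also used in the preceding step.

**Lemma 2.** Every rule yields a causal controller with $\|\hat f^B\|\le C$ that uses no fuel in unpaid steps.

*Proof.* Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. In a step $[s,s+h]$, let $g_a$ be the preceding guide and $g_b$ the new one. For the first step take $g_a=g_D$. Command the motion

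$$A=A_a\exp\!\big(\chi\log(A_a^{\mathsf T}A_b)\big),\qquad r=(1-\chi)r_a+\chi r_b, \tag{5}$$

with $\chi$ evaluated at $(t-s)/h$.

Both guides stay within $\rho+\eta+4Vh\le\bar\rho$ of the reference during the step. By convexity, so does (5). The pieces join with continuous velocity. Their velocities and accelerations are uniformly bounded, so (1) gives a bounded dual force. In an unpaid step, (5) is a free motion. ∎

It therefore suffices to count paid steps. Group the steps into *blocks* of $\ell$ steps, where $\ell\ge\ell_*:=\max\{2,\lceil1/h\rceil\}$. Group the blocks into *windows* of $W$ blocks. A window has duration $\Theta=W\ell h\ge1$.

Suppose that, at the start of each block, the valid free guides can be divided into at most $N$ classes, such that members of one class stay within $\eta/2$ of each other during the block. By (4), we can always take

$$N\le e^{C_1\ell}. \tag{6}$$

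**Lemma 3 (Elimination).** Let $\mathcal V$ be a finite set of free guides, chosen at the start of a window. There is a rule that pays at most $W+\ell N\log|\mathcal V|$ steps in the window, provided some member of $\mathcal V$ stays within $\rho+\eta/2$ of the reference throughout it. The rule may be started at any block.

*Proof.* At each block start, delete the invalid members. Choose a class containing the most remaining members, and follow one of those members. If it becomes invalid at a later step of the block, declare the block *failed*, delete the whole class, and follow the reference until the block ends. If no members remain, follow the reference.

When a class is deleted, all its members are farther than $\rho+\eta/2$ from the reference. The member in the hypothesis is therefore never deleted. Each failure removes at least a fraction $1/N$ of the remaining members, so at most $N\log|\mathcal V|$ blocks fail. A failed block has at most $\ell$ paid steps, and any other block has at most one. ∎

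Given $\psi\in(0,1]$, call a window *quiet* if some motion stays within $\rho$ of the reference throughout it and uses at most $\psi$ fuel there. By Lemma 1, this motion has energy at most $M$.

A nearly optimal motion on $[0,t]$ shows that at most $(1+F^\star_t)/\psi$ disjoint windows in $[0,t]$ fail to be quiet. Hence, if a rule pays at most $CW$ steps in every quiet window, then

$$\Psi_0(\varphi)\le C\Big(\frac1\ell+\frac{W\ell}{\psi}\,\varphi\Big). \tag{7}$$

### B. Free motions of a triaxial body

For the rest of Section IV, the body is triaxial and $U=0$. We use the classical solution of Euler's equations [15, §37]. Put $2E=\omega^{\mathsf T}J\omega$. When $|J\omega|^2\ge2EJ_2$, every nonconstant solution has, after a time shift, the form

$$\omega=(a_1\operatorname{cn}\lambda t,\ a_2\operatorname{sn}\lambda t,\ a_3\operatorname{dn}\lambda t),\qquad \lambda^2=\frac{(J_3-J_2)(|J\omega|^2-2EJ_1)}{J_1J_2J_3}. \tag{8}$$

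In the opposite case, the indices $1$ and $3$ are exchanged. In both cases $c|J\omega|\le\lambda\le C|J\omega|$, and hence $|a_i|\le C\lambda$.

Let $K\in[\pi/2,\infty]$ be the quarter period of the elliptic functions. On the separatrix $|J\omega|^2=2EJ_2$, we have $K=\infty$, $\operatorname{cn}=\operatorname{dn}=\operatorname{sech}$ and $\operatorname{sn}=\tanh$. We assign $K=\infty$ to rest and to steady spins about $e_2$, and $K=\pi/2$ to the other steady spins.

**Lemma 4 (Dichotomy).** Consider a free motion in $X$, let $\ell\ge2$, and put $\nu=|J\omega|/J_2$.

(a) If $K\ge\ell$, then on any interval $I$ of length at most $\ell$, the component $\omega_2$ changes sign at most $C$ times, and

$$\int_I|\omega-\operatorname{sgn}(\omega_2)\,\nu e_2|\,dt\le C .$$

(b) If $K<\ell$, the transition matrix of Euler's equations linearized along $\omega$ satisfies

$$\|\Phi(t,s)\|\le e^{C\ell}(1+|t-s|)\qquad\text{for all }s,t\in\mathbb R .$$

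*Proof.* (a) We use $\operatorname{sgn}0=1$. The constant solutions are immediate. Otherwise, $I$ meets at most $2+\lambda\ell/K\le C$ quarter periods, and $\omega_2$ has constant sign inside each. We have $|\operatorname{cn}|\le\operatorname{dn}$ and $\int_0^K\operatorname{dn}=\pi/2$, also when $K=\infty$. Since $|a_i|\le C\lambda$, it follows that $\int_I(|\omega_1|+|\omega_3|)\,dt\le C$. The claim now follows from

$$0\le J_2(\nu-|\omega_2|)\le J_1|\omega_1|+J_3|\omega_3| .$$

(b) First let $\omega$ be nonconstant. Its period is $T_0=4K/\lambda\ge c$. The Jacobian of Euler's equations has norm at most $C\lambda$ along the solution. Thus $\|\Phi(t,s)\|\le e^{C\ell}$ whenever $|t-s|\le T_0$.

Let $\Xi=\Phi(s+T_0,s)$. This matrix fixes $\dot\omega(s)$. Conservation of $E$ and $|J\omega|^2$ shows that the range of $\Xi-I$ is orthogonal to $J\omega(s)$ and $J^2\omega(s)$. These vectors are independent, because $\omega(s)$ is not along a principal axis. Their common orthogonal line is spanned by $\dot\omega(s)$. Hence

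$$(\Xi-I)^2=0,\qquad \Xi^j=I+j(\Xi-I)\quad(j\in\mathbb Z).$$

Splitting $t-s$ into full periods and a remainder proves the bound. Steady spins about $e_1$ and $e_3$ are limits of such solutions with $K\to\pi/2$, so they satisfy it too. ∎

**Lemma 5.** For every $\ell\ge\ell_*$, there are $W\le e^{C\ell}$, $\psi\ge e^{-C\ell}$ and a rule that pays at most $CW$ steps in every quiet window.

*Proof.* Take $W=\lceil e^{(C_1+1)\ell}\rceil$ and $\psi=e^{-C_2\ell}$, where $C_2$ is a sufficiently large constant. The rule has two stages and starts afresh in each window.

*Stage 1.* A *hypothesis* is a pair $(\nu,v)$ from a $1/\ell$-net of the set

$$\{(\nu,v)\in[0,\infty)\times\mathbb R^3:\ \tfrac12J_2\nu^2+\tfrac12m|v|^2\le J_3M/J_1\}.$$

At most $C\ell^4$ hypotheses are needed. In a block starting at $s$, the current hypothesis supplies the list of free guides

$$\big(Q\exp(\pm(t-s)\nu e_2^\times),\ \ r_D(s)+p+(t-s)v\big), \tag{9}$$

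where $(Q,p)$ ranges over a fixed finite $\eta/3$-net of $SO(3)\times\{|p|\le3\}$. The length of this list does not depend on $\ell$.

Keep the current member while it is valid. Otherwise, advance cyclically to the next valid member, or use the reference if there is none. If a block has more than $C_0$ paid steps, discard the hypothesis at the end of the block and take the next one. The constant $C_0$ is fixed below. This stage pays at most $C_0W+C\ell^5\le CW$ steps.

*Stage 2.* If all hypotheses have been discarded, apply Lemma 3 to the following set $\mathcal V$. Take a $\psi$-net of the states in $X$ whose position is within $1+\Omega\Theta$ of the reference position at the window start. Let $\mathcal V$ consist of the free motions that pass through a net point at one of the $W$ block starts. Then $\log|\mathcal V|\le C\ell$. If the hypothesis of Lemma 3 holds, (6) shows that this stage pays at most

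$$W+C\ell^2e^{C_1\ell}\le CW$$

steps.

Now suppose the window is quiet, and let $g$ be a motion that shows this. For each block start $s$, let $g_s$ be the free motion with the same state as $g$ at time $s$. We show that either Stage 1 never ends or the hypothesis of Lemma 3 holds.

*Case 1: every $g_s$ has $K\ge\ell$.* Along $g$, the pair $(|J\omega|/J_2,\dot r)$ varies by at most $C\psi\le1/\ell$. One hypothesis $(\nu,v)$ is therefore within $2/\ell$ of this pair throughout the window.

Consider a block starting at $s$. By (4), $g$ stays within $\eta/3$ of $g_s$ in this block, if $C_2$ is large. By Lemma 4(a), the function

$$|\omega-\operatorname{sgn}(\omega_2)\nu e_2|+|\dot r-v|,$$

evaluated along $g_s$, has integral at most $C$ over the block. Split the block into at most $C$ intervals, on each of which the sign is constant and the integral is at most $\eta/3$.

The position of $g_s$ differs from $r_D(s)+(t-s)v$ by at most $\rho+2h\le3$. So, at the start of each interval, some member of (9) with the appropriate sign is within $\eta/3$ of $g_s$. By (2), it stays within $2\eta/3$ of $g_s$ on the interval. It is therefore valid throughout the interval.

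The cyclic search cannot pass this member. The number of paid steps in the interval is thus at most the list length plus one. Summing over the intervals gives a bound independent of $\ell$, which we take as $C_0$. This hypothesis is never discarded.

*Case 2: some $g_s$ has $K<\ell$.* Let $\tilde g$ be any motion that uses at most $\psi$ fuel in the window and whose state at $s$ is within $\psi$ of that of $g_s$. Let $u$ be the difference of their angular velocities, and put $\Lambda=e^{C\ell}(1+\Theta)$ as in Lemma 4(b). Euler's equations are quadratic. On every subinterval of the window containing $s$, variation of constants therefore gives

$$\sup|u|\le C\Lambda\big(\psi+\Theta\sup|u|^2\big).$$

Both $\Lambda$ and $\Theta$ are at most $e^{C\ell}$, with $C$ independent of $C_2$. For large $C_2$, we thus have $4C^2\Lambda^2\Theta\psi<1$. By continuity, $|u|\le2C\Lambda\psi$ on the whole window. Increasing $C_2$ if necessary, (2) gives

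$$d(\tilde g,g_s)\le C(1+\Theta)\Lambda\psi\le\eta/4 .$$

Apply this estimate to $g$, and to a member of $\mathcal V$ whose state at $s$ is within $\psi$ of that of $g$. That member stays within $\eta/2$ of $g$, and hence within $\rho+\eta/2$ of the reference. ∎

### C. Logarithmic fuel bound

The first main result is an upper bound that needs no advance knowledge of the minimum fuel.

**Theorem 1 (Main result 1: achievability).** Let the body be triaxial, let $U=0$, and assume (3). There is a causal controller with bounded dual force such that, for every reference and every $T\ge0$,

$$F_T\le\frac{C(1+T)}{\log(2+R_T)},\qquad R_T=\frac{1+T}{1+F^\star_T}. \tag{10}$$

*Proof.* Choose $C_3$ so that the parameters of Lemma 5 satisfy $2W\ell/\psi\le e^{C_3\ell}$. When a window is to start at time $t$, use the largest integer $\ell\ge\ell_*$ with

$$e^{(C_3+1)\ell}\le R_t .$$

If there is none, follow the reference for one step and try again. This rule is causal, and a window starting at $t$ lasts at most $1+t$.

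Fix $T$ and a value of $\ell$ used by time $T$. Let $t\le T$ be the start of the last window with this value. That window and all earlier nonquiet windows with this value contain at most

$$W\ell\Big(1+\frac{1+F^\star_t}{\psi}\Big)\le e^{C_3\ell}(1+F^\star_t)\le e^{-\ell}(1+T)$$

steps. In the remaining windows with this value, the fraction of paid steps is at most $C/\ell$.

Put $\ell_1=\lfloor\log R_T/(2C_3+2)\rfloor$. If $\ell_1<\ell_*$, then $R_T\le C$, and (10) follows from the input bound. Suppose $\ell_1\ge\ell_*$.

Windows and single steps that start when $1+t<(1+T)/\sqrt{R_T}$ end by time $2(1+T)/\sqrt{R_T}$. At every later start $t\le T$, monotonicity of $F^\star$ gives $R_t\ge\sqrt{R_T}$, so $\ell\ge\ell_1$. Lemma 2 now yields

$$F_T\le C(1+T)\Big(R_T^{-1/2}+\frac1{\ell_1}+\sum_{\ell\ge\ell_1}e^{-\ell}\Big),$$

which implies (10). ∎

**Remark 1.** Exact tracking has no such guarantee. From zero initial error, the law in [1] reproduces the reference. A small periodic translation then costs fuel at a positive rate, although $F^\star_T=0$. The motion constructed here can instead be supplied to such a law as its desired trajectory.

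### D. Optimality of the logarithmic bound

**Theorem 2 (Main result 2: lower bound).** Let the body be triaxial, let $U=0$, and assume (3). There is $c>0$ such that every controller with any finite preview $P$ satisfies the following.

(a) If $u=(1+P)^2\varphi\in(0,1/2]$, some reference has

$$\limsup_{T\to\infty}\frac{F^\star_T}{T}\le\varphi,\qquad \liminf_{T\to\infty}\frac{F_T}{T}\ge\frac{c}{(1+P)^2\log(1/u)} .$$

(b) For every $\delta>0$, some reference has

$$\sup_TF^\star_T\le\delta,\qquad \liminf_{T\to\infty}\frac{F_T\log T}{T}\ge\frac{c}{(1+P)^2}.$$

*Proof.* Slowing a motion by the factor $1+P$ divides its total fuel by $1+P$ and its fuel rate by $(1+P)^2$. It also preserves the reference bounds. Given a controller with preview $P$, we can slow a reference, apply the controller, and speed up the response. This defines a controller with preview at most one. It therefore suffices to prove, for preview one, the two statements with $1+P$ replaced by $1$. All references below have $r_D=0$.

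*A cheap flip.* Take a separatrix solution (8) with $\omega\to\nu e_2$ as $t\to-\infty$ and $\omega\to-\nu e_2$ as $t\to+\infty$. Choose $\nu>0$ so small that $|\omega|,|\dot\omega|\le\Omega/2$. Let $A_\infty$ be a corresponding attitude motion.

Both limits are approached exponentially, at some rate $\kappa>0$. Thus the first two derivatives of $A_\infty(t)\exp(\pm t\nu e_2^\times)$ are $O(e^{-\kappa|t|})$ as $t\to\pm\infty$, and this matrix has a limit $Q_\pm$. Define the steady spins

$$S_\pm(t)=Q_\pm\exp(\mp t\nu e_2^\times).$$

Near $\pm\infty$, we can write $A_\infty=\exp(\xi_\pm^\times)S_\pm$, where $\xi_\pm$ and its first two derivatives are $O(e^{-\kappa|t|})$. Conservation of inertial angular momentum gives $Q_+e_2=-Q_-e_2$. Hence $S_+(t)$ and $S_-(t)$ are always at distance $\pi$.

For large real $a$, define $A_a$ by multiplying $\xi_\pm$ by $1-\chi(|t|-a)$. Then $A_a=S_-$ for $t\le-a-1$, and $A_a=S_+$ for $t\ge a+1$. Its total fuel and its maximum distance from $A_\infty$ are at most $Ce^{-\kappa a}$. Fix $a_0$ so large that $A_{a_0}$ obeys the reference bounds and stays within $\rho$ of every $A_a$ with $a\ge a_0$.

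*One cycle.* Let $a\ge a_0+1$, and use local time $[-a-1,a+1]$. Suppose the reference and the planner enter this interval in the same steady spin, with $\omega=\pm\nu e_2$. The maps $A\mapsto QA$ and $A\mapsto A\operatorname{diag}(1,-1,-1)$ preserve fuel, distance and the reference bounds. We may therefore take the incoming spin to be $S_-$. Consider two continuations:

- The reference and the planner both follow $S_-$.
- The reference follows $A_{a_0}$, and the planner follows $A_a$.

In either case, the planner stays within $\rho$ of the reference and uses at most $Ce^{-\kappa a}$ fuel. The two leave the cycle in a common steady spin.

The two references agree until $-a_0-1$. The controller's two responses therefore have the same state at $-a_0-2$. At time $a_0+1$, their poses are at least $\pi-2\bar\rho>1$ apart.

Suppose both responses use at most $c_0\le1$ fuel on $[-a_0-2,a_0+1]$. By Lemma 1 and (4), both stay within $Cc_0$ of the free motion from their common state. This is a contradiction for a sufficiently small $c_0$, independent of $a$. So one continuation costs the controller at least $c_0$. Choose that continuation. Later cycles cannot change this cost, because the preview ends by time $a_0+2\le a+1$.

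*Concatenation.* For (a), use $a=C\log(1/\varphi)$ in every cycle, with $C$ large. The planner's rate is at most $\varphi$, and the controller's rate is at least $c_0/(2a+2)$.

For (b), use $a=\bar a+(2/\kappa)\log i$ in cycle $i$. The planner's total fuel is at most $Ce^{-\kappa\bar a}\sum_i i^{-2}$, which is at most $\delta$ for large $\bar a$. The first $n$ cycles last $(4/\kappa+o(1))\,n\log n$ and cost the controller at least $c_0n$. Thus $\liminf F_T\log T/T\ge c_0\kappa/4$. ∎

**Corollary 1.** Under the assumptions of Theorems 1 and 2, for $0<\varphi\le\frac12(1+P)^{-2}$,

$$\frac{c}{(1+P)^2\log(1/\varphi)}\le\Psi_P(\varphi)\le\frac{C}{\log(1/\varphi)} .$$

Moreover, for any $\varphi>0$, a guarantee $\Psi_P(\varphi)\le\Gamma\varphi$ requires $1+P\ge c_\Gamma\varphi^{-1/2}$, where $c_\Gamma>0$ does not depend on $\varphi$ or $P$.

*Proof.* The bounds follow from (10) and Theorem 2(a). For the last claim, either $u>1/2$, or Theorem 2(a) gives $u\log(1/u)\ge c/\Gamma$. In both cases $u$ is bounded away from zero. ∎

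## V. Symmetric Bodies and External Torques

### A. Bodies with two equal principal moments

The logarithmic law requires three distinct moments.

**Theorem 3.** Let $U=0$, assume (3), and suppose two principal moments coincide. Then $\Psi_0(\varphi)\le C\varphi^{1/31}$ for $0<\varphi\le1$.

*Proof.* Relabel the axes so that $J_1=J_2$. Put $L=AJ\omega$ and $b=(1-J_3/J_1)\omega_3$. Then

$$\dot A=J_1^{-1}L^\times A+bAe_3^\times,\qquad \dot L=A\tau^B,\qquad J_3\dot\omega_3=\tau^B_3 .$$

Thus $L$, $b$ and $\dot r$ change by at most a constant times the fuel used. Common left and right rotations preserve distance, so the angle between two motions changes at rate at most $|L_1-L_2|/J_1+|b_1-b_2|$. Consequently,

$$d(g_1(t),g_2(t))\le C(1+t)\big(|x_1(0)-x_2(0)|+F_{[0,t]}(g_1)+F_{[0,t]}(g_2)\big). \tag{11}$$

The state space has dimension twelve. By (11), cells of diameter $c/\ell$ give $N\le C\ell^{12}$ classes. Take $W=\ell^{14}$ and $\psi=c\ell^{-15}$. Let $\mathcal V$ consist of the free motions starting from a $\psi$-net of the states in $X$ whose pose is within distance one of the reference at the window start. Then $\log|\mathcal V|\le C\log\ell$.

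In a quiet window, (11) verifies the hypothesis of Lemma 3 if $c$ is small. The rule pays at most $W+C\ell^{13}\log\ell\le CW$ steps. Inequality (7) gives $\Psi_0(\varphi)\le C(\ell^{-1}+\ell^{30}\varphi)$. Take $\ell=\ell_*\lceil\varphi^{-1/31}\rceil$. ∎

The exponent $1/31$ is not claimed to be optimal.

### B. An entropy criterion

We now allow any $J$ and any smooth potential $U$. The free attitude flow on the states $(A,\omega)$ has compact invariant energy sublevel sets. We say it has *zero entropy* if its topological entropy vanishes on each of them. On each such set, all trajectories of duration $\Theta$ can then be approximated, to any fixed accuracy, by $e^{o(\Theta)}$ of them.

We use two results about a homeomorphism $\sigma$ of a compact metric space with finite topological entropy. By the variational principle [16], positive topological entropy implies that some ergodic invariant probability measure $\mu$ has entropy $h_\mu>0$. The Brin–Katok theorem [17] states that, for such a measure and $\mu$-almost every $x$,

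$$\lim_{\delta\to0}\liminf_{n\to\infty}-\frac1n\log\mu\big(B_n(x,\delta)\big)=h_\mu .$$

Here $B_n(x,\delta)$ consists of the points whose iterates $0,\dots,n-1$ stay within $\delta$ of those of $x$.

**Theorem 4 (Main result 3: entropy criterion).**

(a) If the free attitude flow has zero entropy, then $\Psi_0(\varphi)\to0$ as $\varphi\to0$, for every $\Omega$ and all tolerances satisfying (3).

(b) Otherwise, there are $\Omega_0$ and $\rho_1\in(0,\rho_0]$ such that $\Psi_P(0)>0$ whenever $\Omega\ge\Omega_0$, $0<\rho<\bar\rho\le\rho_1$ and $P<\infty$. This lower bound already holds over references with $F^\star_T=0$ for all $T$.

*Proof.* (a) Fix $\ell$, and hence $N$. Consider the free motions in $X$ whose pose at the window start is within distance one of the reference. They have a subset $\mathcal V$ of size $e^{o(\Theta)}$ that approximates each of them within $\eta/4$ throughout the window. Indeed, the attitude flow has zero entropy, and uniform translations contribute only a polynomial factor.

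Choose $W$ so large that $\ell N\log|\mathcal V|\le W$. By (4), we can then choose $\psi$ so small that the low-fuel motion in a quiet window stays within $\eta/4$ of the free motion with the same initial state. Lemma 3 pays at most $2W$ steps in such a window. By (7), $\limsup_{\varphi\to0}\Psi_0(\varphi)\le C/\ell$. Let $\ell\to\infty$.

(b) Let $Z$ be an energy sublevel set with positive entropy, and let $\sigma$ be the time-one map on $Z$. Its entropy is finite because it is Lipschitz. The two cited results give an invariant probability measure $\mu$, numbers $\delta,\gamma>0$, an integer $n_0$ and a set $Y$ with $\mu(Y)\ge1/2$ such that

$$\mu\big(B_n(x,\delta)\big)\le e^{-\gamma n}\qquad(x\in Y,\ n\ge n_0). \tag{12}$$

By compactness, choose $\rho_1\le\rho_0$ so that two free motions in $Z$ whose attitudes stay within $6\rho_1$ on $[0,1]$ have initial states within $\delta/3$.

*The references.* Partition $Z$ into finitely many Borel cells of diameter at most $\delta/3$, and choose a representative of each. For $x\in Z$, let $b_j$ be the cell containing $\sigma^jx$. Let $A_j$ be the free motion passing through its representative at time $j$. On $[j,j+1]$, define the reference by blending $A_j$ into $A_{j+1}$ as in (5), with $r_D=0$.

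If the cells are small enough, this reference stays within $\rho$ of the free motion from $x$. Thus $F^\star_T=0$. Its velocity and acceleration are bounded by a number $\Omega_0$ independent of $x$ and of the sufficiently fine partition.

*The available information.* Fix a controller, and draw $x$ from $\mu$. The sequence $(b_j)$ is stationary. Write $H$ for Shannon entropy, $\mathcal I$ for mutual information and $H_\infty$ for the entropy rate of this sequence. Put $p=\lceil P\rceil+1$ and

$$\mathbf u=(b_0,\dots,b_{j+p}),\qquad \mathbf w=(b_j,\dots,b_{j+n-1}).$$

The state of the controlled body at time $j$ is a function of $\mathbf u$. Each $H(b_i\mid b_0,\dots,b_{i-1})$ is at least $H_\infty$. The chain rule therefore gives

$$\mathcal I(\mathbf u;\mathbf w)\le H(b_0,\dots,b_{n-1})-nH_\infty+(p+1)H(b_0)=o(n), \tag{13}$$

uniformly in $j$.

*The probability of a correct prediction.* Say that $\mathbf w$ *matches* $\mathbf u$ if some $x'\in Y$ has both of these properties:

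- The first $n$ cells of $x'$ are $\mathbf w$.
- For $n$ time units, the free motion from $x'$ stays within $3\bar\rho$ of the free continuation of the controlled state at time $j$.

Fix $\mathbf u$. By the choice of $\rho_1$, any two such points $x'$ stay within $\delta/3$ for $n$ iterates. Every point with a matching cell sequence stays within $\delta/3$ of one of them. All these points therefore lie in a single set $B_n(x',\delta)$ with $x'\in Y$.

If $\mathbf u$ and $\mathbf w$ were independent, (12) would bound the probability of a match by $e^{-\gamma n}$. The data-processing inequality for relative entropy, applied to this event, gives

$$\Pr(\text{match})\le\frac{\mathcal I(\mathbf u;\mathbf w)+\log2}{\gamma n}.$$

By (13), we can fix $n\ge n_0$, independently of $j$ and of the controller, so that this probability is at most $1/4$.

*The fuel.* By Lemma 1 and (4), there is $c_0>0$ such that a response using at most $c_0$ fuel on $[j,j+n]$ stays within $\bar\rho$ of its free continuation. It also stays within $\bar\rho+\rho$ of the free motion from $x$. If in addition $\sigma^jx\in Y$, a match occurs. Hence

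$$\Pr\big(F_{[j,j+n]}(g)>c_0\big)\ge\tfrac12-\tfrac14=\tfrac14 .$$

These events depend on finitely many symbols, so they are measurable. Average their indicators over $j=0,n,2n,\dots$ and apply the reverse Fatou lemma. For some $x$, their upper frequency is at least $1/4$. The corresponding reference has $\limsup F_T/T\ge c_0/(4n)$. ∎

**Remark 2.** Case (b) occurs for certain nearly symmetric heavy tops, whose dynamics contain horseshoes [18].

## VI. Conclusions

For an undisturbed, fully actuated triaxial body with small tolerances $\rho<\bar\rho$, the best worst-case fuel rate of causal pose tracking has order $1/\log(1/\varphi)$, where $\varphi$ bounds the planner's rate. A single controller with bounded input attains this order over all references with the prescribed velocity and acceleration bounds. Coming within a constant factor of the planner requires preview of order at least $\varphi^{-1/2}$. Two equal principal moments reduce the rate to at most a power of $\varphi$. A conservative torque that creates positive entropy keeps it bounded away from zero, for sufficiently large reference bounds and small tolerances.

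The case of equal tolerances, the leading constant in the logarithmic law and computationally efficient controllers of the optimal order are not settled here.
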